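\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewenvironment{proof}[1][Proof]{\par\noindent\hspace{1em}{\itshape #1:}\ }{\hspace*{\fill}~$\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\xip}{\xi^{\perp}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\title{\LARGE\bf Tracking Moving AGV Formations at a Delay-Independent\\ Exponential Rate via Elected Reference Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of automated guided vehicles (AGVs) can keep its formation over a delayed network by shifting the reference of each vehicle. A recent controller of this kind converges exponentially on bounded sets for bounded delays, at a rate that falls with the delay bound. We show that this loss is avoidable for kinematic unicycles with a common clock whose reference speeds are bounded and persistently exciting, which admits stops and reversals. The vehicles elect, with packets of twelve scalars, the local errors to which they respond. With the controllers started at rest and no perturbations, the tracking errors converge globally and exponentially at any prescribed rate, for arbitrary, even unbounded, delays on directed, switching graphs. The overshoot constant depends neither on the network nor on the initial errors. After small perturbations, delays add only a dead time, and a lower bound shows that cooperation requires such a dead time. If persistent local errors converge and data from every vehicle reach all others within an unknown bounded time, the formation error tends to zero.
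\end{abstract}

\section{INTRODUCTION}

AGVs that transport a load together have to follow their planned trajectories and to preserve the shape of the team, although the data that they exchange arrive late or not at all. A coupling lets each vehicle respond to the errors of the others. Ideally, it does so without slowing the return of the team to its plan.

For nonholonomic vehicles, consensus formation under time-varying delays is treated in \cite{nuno2020}, and formation tracking without delays in \cite{maghenem2018,xu2024}, with global $\mathcal K$-exponential estimates in \cite{xu2024}. The path-following design \cite{ryzhov2027} is analyzed for a shared parameter that is received without delay. The closest work is the cascade of Bi \cite{bi2026}, in which delayed data only shift the reference of each vehicle. For speeds bounded away from zero, bounded degrees and delays of at most $h$, its errors decay exponentially on bounded sets \cite[Thm.~2]{bi2026}. The rate depends on $h$, on the coupling gain and on the initial error $E_0$, and the overshoot constant grows exponentially in $E_0^2$. For unbounded delays, no rate is obtained. On fixed, connected, undirected graphs, the disagreement due to convergent local errors below a threshold is reduced by a positive factor \cite[Prop.~1]{bi2026}. A similar slowdown appears in the decay estimates for positive delayed systems \cite{feyz2014} and in strongly coupled networks \cite{jeong2026}.

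The slowdown has a simple cause: an old error travels around the cycles of the graph and returns in new packets. Switching the coupling off removes this echo, but also the cooperation. We keep the cascade of \cite{bi2026} and replace its averaging by an election that has no echo. For references that keep moving on average (Assumption~\ref{A1}), we obtain the following results.
\begin{enumerate}
\item Without perturbations, the errors are at most $KE_0\ee^{-\eta t}$, where $\eta$ is prescribed and $K$ is independent of the delays, the graph, the team size and $E_0$. No bound on the delays or the degrees is needed. Small perturbations are forgotten at the same rate after a dead time (Theorem~\ref{thm:exp}).
\item On directed, switching graphs with bounded end-to-end delays, convergent local errors leave no formation error (Theorem~\ref{thm:form}). Small constant perturbations on straight references at constant speed are such a case (Corollary~\ref{cor:straight}).
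\item No choice of gains gives the coupled controller of \cite{bi2026} a delay-independent rate, and no cooperating controller avoids the dead time (Propositions~\ref{prop:slow} and~\ref{prop:dead}).
\end{enumerate}

The election is a form of dynamic max-consensus. Earlier protocols handle finitely many values on fixed bidirectional graphs \cite{hendrickx2011}, or are either approximate or use a bound on the diameter \cite{deplano2020}. We borrow expiry times from \cite{gray1989}, stamps issued by the origin of a message from \cite{perkins1994}, and a growing age limit from \cite{abdelrahim2017,charron2019}. As noted in \cite{abdelrahim2017}, a growing limit alone makes forgetting ever slower. Here an elected vehicle can overwrite its own value, so that the value in use is always the newest one that could have arrived from it. The vehicle loop uses vector-field orientation \cite{michalek2010} and, for large initial errors, look-ahead linearization \cite{dandrea1995}. Auxiliary proofs are collected in the Appendix.

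\emph{Notation:} We write $\xi(\theta)=(\cos\theta,\sin\theta)^\top$, $x^\perp$ for $x\in\R^2$ rotated by $\pi/2$, $x\times y=(x^\perp)^\top y$ and $(a)_+=\max\{a,0\}$. Norms are Euclidean. Headings are compared on the circle, by $|\theta|_\circ=\min_{k\in\mathbb Z}|\theta-2\pi k|$. Differential relations hold almost everywhere.

\section{PROBLEM FORMULATION}

The pose $(p_i,\theta_i)$ of vehicle $i\in\{1,\dots,N\}$ responds to the commands $v_i,\omega_i$ according to
\begin{equation}\label{eq:model}
\dot p_i=v_i\xi(\theta_i)+d_i,\qquad \dot\theta_i=\omega_i+\delta_{\omega i},
\end{equation}
where $d_i=\delta_{vi}\xi(\theta_i)+\delta_{ni}\xip(\theta_i)$. The perturbations $\delta_i=(\delta_{vi},\delta_{ni},\delta_{\omega i})$ are unknown, measurable and locally bounded, and $\Delta(t)=\max_i|\delta_i(t)|$. The reference $(p_{ri},\theta_{ri})$ solves the unperturbed model with inputs $v_{ri},\omega_{ri}$. We call $e_i=p_{ri}-p_i$ the tracking error and $e_i-e_j$ the formation error, and set
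\[
E_0=\max_i\bigl(|e_i(0)|+|\theta_{ri}(0)-\theta_i(0)|_\circ\bigr).
\]
As in \cite{bi2026}, the map frame and the clock are common, and each vehicle knows its own pose and reference, including $\dot v_{ri}$.

\begin{assumption}\label{A1}
Each $v_{ri}$ is Lipschitz, $\dot v_{ri}$ and $\omega_{ri}$ are piecewise continuous, and $|v_{ri}|$, $|\dot v_{ri}|$, $|\omega_{ri}|$ are bounded by $v_{\max}$, $a_{\max}$, $\omega_{\max}$. For some $\bar v>0$ and $T_0\ge0$,
\[
\int_s^t v_{ri}^2\ge\bar v^2\,(t-s-T_0),\qquad 0\le s\le t .
\]
\end{assumption}

\begin{assumption}\label{A2}
Packets are sent from time $0$ on, finitely many in bounded time. Each reaches an arbitrary set of vehicles, unaltered and with arbitrary latencies. Simultaneous events are handled in some order in which every packet is sent before it is received.
\end{assumption}

Assumption~\ref{A1} is the usual persistency of excitation. The condition $v_{ri}\ge v_{\min}>0$ of \cite{bi2026} implies it with $\bar v=v_{\min}$ and $T_0=0$.

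A \emph{chain} is a sequence of packets, each sent by a receiver of the preceding one after that reception. For $j\ne i$, let $s_{ij}(t)$ be the latest time at which $j$ started a chain that has reached $i$ by time $t$, or $-\infty$ if there is none, and let $s_{ii}(t)=t$. The \emph{age} of the data from $j$ at $i$ is $t-s_{ij}(t)$. Let $A(t)$ be the largest age at time $t$, and let $H\in[0,\infty]$ be the supremum of all finite ages over all times.

If every link, once it has delivered, always holds a packet that is at most $h$ old, then $H\le(N-1)h$. If the packets sent and received within every window of some fixed length form a strongly connected graph, then $A(t)$ is eventually bounded. The vehicles know none of these numbers.

The aim is exponential tracking that is uniform over all networks, together with $e_i-e_j\to0$ under persistent errors whenever the network is sufficiently connected.

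\section{CONTROLLER DESIGN}

Given the desired rate $\eta>0$ and a margin $\rho\in(0,1)$, put
\begin{equation}\label{eq:const}
m=1+\frac{2v_{\max}^2}{\bar v^2},\quad \alpha=4m\eta,\quad \bar g=\frac{\rho\bar v^2}{2v_{\max}},\quad \ell=\frac{\bar g}{2\alpha}.
\end{equation}
The remaining design data are a gain $\gamma$ and a horizon $\Theta$.

\begin{assumption}\label{A3}
$\gamma\ge\alpha$, and $\Theta:[0,\infty)\to(0,\infty)$ is nondecreasing, $1$-Lipschitz and unbounded.
\end{assumption}

The horizon may grow arbitrarily slowly. Let $b_i=\rho v_{ri}/(2v_{\max})$ and $g_i=b_iv_{ri}$, so that
\begin{equation}\label{eq:g}
0\le g_i\le g_{\max}:=\frac{\rho v_{\max}}2,\qquad \int_s^tg_i\ge\bar g\,(t-s-T_0).
\end{equation}
The saturation $S(x)=\tanh(|x|/\ell)\,x/|x|$, $S(0)=0$, is smooth on $\R^2$, with $|S|<1$ and a Jacobian $S'$ of norm at most $1/\ell$. Following \cite{bi2026}, vehicle $i$ tracks the shifted position $\hat p_i=p_{ri}-z_i$. Its \emph{local error} is $\eps_i=\hat p_i-p_i$, and $e_i=z_i+\eps_i$.

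\emph{Election:} Let $\varphi(x)=1/(1+\ee^{-x/\ell})$. For each of the four directions $u=(\pm1,0)^\top,(0,\pm1)^\top$, vehicle $i$ forms an expiry time and a record,
\begin{equation}\label{eq:record}
\begin{aligned}
k_i^u(t)&=\max_{0\le s\le t}\bigl[s+\Theta(s)\,\varphi\bigl(u^\top\eps_i(s)\bigr)\bigr],\\
R_i^u(t)&=\bigl(k_i^u(t),\ t,\ u^\top\eps_i(t)\bigr).
\end{aligned}
\end{equation}
Its \emph{register} for $u$ is the lexicographic maximum of $R_i^u(t)$ and all registers for $u$ that it has received. A packet consists of the sender's four registers and carries no identifier. With $y_i^u$ the third entry of the register, the target for $e_i$ is
\begin{equation}\label{eq:c}
c_i=\tfrac12\sum\nolimits_u y_i^u\,u .
\end{equation}

\emph{Reference shift:} Starting from $z_i(0)=\zeta_i(0)=0$,
\begin{equation}\label{eq:filter}
\dot\zeta_i=\gamma(c_i-\eps_i-\zeta_i),\quad q_i=S(z_i-\zeta_i),\quad \dot z_i=-g_iq_i .
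\end{equation}
Thus $\dot{\hat p}_i=v_{ri}[\xi(\theta_{ri})+b_iq_i]$. The bracket never vanishes, so the shifted reference keeps a continuous heading through stops and reversals.

\emph{Tracking law:} Let $t_i=\inf\{t\ge0:|\eps_i(t)|\le3\ell\}$. On the possibly empty start-up interval $[0,t_i)$, the commands solve
\begin{equation}\label{eq:start}
v_i\xi(\theta_i)+\ell\omega_i\xip(\theta_i)=\dot{\hat p}_i+\gamma P_i,\quad P_i=\eps_i-\ell\xi(\theta_i).
\end{equation}
For all $t\ge t_i$, they are
\begin{equation}\label{eq:law}
\begin{aligned}
n_i&=\xi(\theta_{ri})+b_i\bigl[q_i+S(\eps_i)\bigr],\qquad v_i=v_{ri}|n_i|,\\
\omega_i&=(n_i\times n_i')/|n_i|^2+\gamma\vt_i,\qquad \vt_i=\theta_i^*-\theta_i .
\end{aligned}
\end{equation}
Here $\theta_i^*$ is the continuous argument of $n_i$ with $\vt_i(t_i)\in(-\pi,\pi]$, and $n_i'$ is the derivative of $n_i$ along the unperturbed model,
\begin{equation}\label{eq:nprime}
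\begin{aligned}
n_i'={}&\omega_{ri}\xip(\theta_{ri})+\dot b_i\bigl[q_i+S(\eps_i)\bigr]\\
&+b_iS'(z_i-\zeta_i)(\dot z_i-\dot\zeta_i)\\
&+b_iS'(\eps_i)\bigl(\dot{\hat p}_i-v_i\xi(\theta_i)\bigr).
\end{aligned}
\end{equation}
All its terms are available on board.

\section{STABILITY ANALYSIS}

Assumptions \ref{A1}--\ref{A3} are in force throughout. The letter $C$ stands for constants that depend only on the \emph{design data}, by which we mean the numbers in Assumption~\ref{A1} and $\eta,\rho,\gamma,\Theta(0)$.

\subsection{Feasibility and Echo-Free Election}

\begin{lemma}\label{lem:wp}
The closed loop has exactly one solution from any initial poses, and it exists for all $t\ge0$. For $t<t_i$,
\begin{equation}\label{eq:P}
\dot P_i=-\gamma P_i-d_i-\ell\delta_{\omega i}\xip(\theta_i).
\end{equation}
For $t\ge t_i$, we have $\bigl||n_i|-1\bigr|\le\rho$ and $|\theta_i^*-\theta_{ri}|_\circ\le\frac\pi2|n_i-\xi(\theta_{ri})|$, and
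\begin{equation}\label{eq:loop}
\begin{aligned}
\dot\eps_i&=-g_iS(\eps_i)+v_i\bigl[\xi(\theta_i^*)-\xi(\theta_i)\bigr]-d_i,\\
\dot\vt_i&=-\gamma\vt_i-\delta_{\omega i}-b_i\,\bigl(n_i\times S'(\eps_i)d_i\bigr)/|n_i|^2 .
\end{aligned}
\end{equation}
\end{lemma}

Define the \emph{dead time} $T_d(s)=\min\{H,\Theta(s)\}$. It is finite for every network and $1$-Lipschitz in $s$.

\begin{lemma}\label{lem:elect}
Fix a vehicle $i$ and a direction $u$.
\begin{enumerate}
\item[(i)] The register at time $t$ is the largest of the records $R_j^u(s_{ij}(t))$ with $s_{ij}(t)\ge0$. Call a maximizer $j$ \emph{elected}, and let $a=s_{ij}(t)$. Then
\begin{equation}\label{eq:fresh}
y_i^u(t)=u^\top\eps_j(a),\qquad a\le t\le a+T_d(a).
\end{equation}
\item[(ii)] Suppose that $A(t)/\Theta(t)\to0$ and that there are $\eps_j^*\in\R^2$ and $r\ge0$ with $\limsup_t|\eps_j(t)-\eps_j^*|\le r$ for all $j$. Then, for all large $t$, every elected $j$ satisfies $u^\top\eps_j^*\ge\max_lu^\top\eps_l^*-2r$.
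\end{enumerate}
\end{lemma}

\begin{proof}
(i) By induction over the events, the register is the maximum of $R_i^u(t)$ and of all $R_j^u(s)$ such that a chain started by $j$ at time $s$ has reached $i$. Each $R_j^u$ increases strictly in the lexicographic order, because its first entry does not decrease and its second entry is the time. Hence only $s=s_{ij}(t)$ matters. For an elected $j$, we have $t-a\le H$ by the definition of $H$. Since $0<\varphi<1$ and $\Theta$ is nondecreasing, we also have
\[
t\le k_i^u(t)\le k_j^u(a)\le a+\Theta(a).
\]

(ii) Let $l$ maximize $u^\top\eps_l^*$, and let $j$ violate the inequality. There are $x_-<x_+$ such that $u^\top\eps_j\le x_-$ and $u^\top\eps_l\ge x_+$ after some time $T$. Times $s\le T$ contribute at most $T+\Theta(T)$ to the maximum in \eqref{eq:record}. For large $t$, therefore,
\[
k_j^u(s_{ij}(t))\le k_j^u(t)\le t+\Theta(t)\varphi(x_-).
\]
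As $\Theta(t)\le\Theta(0)+t$, the time $s=s_{il}(t)\ge t-A(t)$ eventually exceeds $T$. The Lipschitz bound on $\Theta$ then gives
\[
k_l^u(s)\ge s+\Theta(s)\varphi(x_+)\ge t+\Theta(t)\varphi(x_+)-2A(t).
\]
Since $\varphi(x_+)>\varphi(x_-)$ and $A/\Theta\to0$, vehicle $l$ eventually beats $j$.
\end{proof}

\subsection{Exponential Convergence}

Call $B\ge0$ an \emph{envelope} if $\ee^{\alpha t/2}B(t)$ is nondecreasing. For an envelope and any $\gamma'\ge\alpha$,
\begin{equation}\label{eq:conv}
\int_0^t\ee^{-\gamma'(t-s)}B(s)\,\dd s\le\frac2\alpha B(t).
\end{equation}
We use the two envelopes
\begin{align*}
B_1(t)&=E_0\ee^{-\alpha t/2}+\sup_{s\le t}\ee^{-\alpha(t-s)/2}\Delta(s),\\
B_2(t)&=E_0\ee^{-\alpha t/4}+\sup_{s\le t}\ee^{-\alpha(t-s-T_d(s))_+/4}\Delta(s),
\end{align*}
which satisfy $\Delta\le B_1\le B_2$. One comparison estimate serves both the vehicle and the shift.

\begin{lemma}\label{lem:comp}
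Let $\dot x=-g_iS(x)+f(t)$ for $t\ge t_0$, where $\int_s^t|f|\le\frac12\bar g(t-s)+M$ for all $t\ge s\ge t_0$. With $Q=\ee^{(\bar gT_0+M)/\ell}$,
\begin{align*}
|x(t)|\le{}&\ell\arsinh\Bigl(Q\,\ee^{-\alpha(t-t_0)}\sinh\frac{|x(t_0)|}\ell\Bigr)\\
&+Q\int_{t_0}^t\ee^{-\alpha(t-s)}|f(s)|\,\dd s .
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:veh}
There is a $\Delta_0>0$, determined by the design data, such that $\sup\Delta\le\Delta_0$ implies $t_i<\infty$, $|\eps_i|\le CB_1$ on $[0,\infty)$ and $|\vt_i|\le CB_1$ on $[t_i,\infty)$, whatever the target $c_i$.
\end{lemma}

\begin{theorem}\label{thm:exp}
Under Assumptions \ref{A1}--\ref{A3}, there are $K,\Delta_{\max}>0$, determined by the design data, with the following property. For every $N$, every network, all initial poses and all perturbations with $\sup\Delta\le\Delta_{\max}$, the controller \eqref{eq:record}--\eqref{eq:nprime} gives, for all $i$ and $t\ge0$,
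\begin{equation}\label{eq:main}
\begin{aligned}
&|e_i|+|\theta_{ri}-\theta_i|_\circ+|v_i-v_{ri}|+|\omega_i-\omega_{ri}|\\
&\quad\le K\Bigl[E_0\ee^{-\eta t}+\sup_{s\le t}\ee^{-\eta(t-s-T_d(s))_+}\Delta(s)\Bigr].
\end{aligned}
\end{equation}
Without perturbations, the bound is $KE_0\ee^{-\eta t}$, even if $H=\infty$.
\end{theorem}

\begin{proof}
Let $B$ be the bracket in \eqref{eq:main}. Since $\eta<\alpha/4$, we have $B_2\le B$. Assume $\sup\Delta\le\Delta_0$.

\emph{Target:} Let $a$ be as in \eqref{eq:fresh} and $0\le s\le a$. From $t\le a+T_d(s)+(a-s)$ we get
\[
a-s\ge\tfrac12\bigl(t-s-T_d(s)\bigr)_+ .
\]
The case $s=0$ gives $a\ge(t-\Theta(0))/2$. Hence $B_1(a)\le\ee^{\alpha\Theta(0)/4}B_2(t)$. By Lemma~\ref{lem:veh}, $|c_i|\le\sqrt2\max_u|y_i^u|\le CB_2$. Then \eqref{eq:filter} and \eqref{eq:conv} yield
\begin{equation}\label{eq:zeta}
|\zeta_i|+|\dot\zeta_i|\le CB_2 .
\end{equation}

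\emph{Shift:} Write $\dot z_i=-g_iS(z_i)+f$ with $f=g_i[S(z_i)-S(z_i-\zeta_i)]$. By \eqref{eq:zeta}, $|f|\le g_{\max}|\zeta_i|/\ell\le C_*B_2$, where $C_*$ depends only on the design data. Set
\[
\Delta_{\max}=\min\{\Delta_0,\ \bar g/(4C_*)\},
\]
and let $t_*\ge0$ be the first time with $C_*E_0\ee^{-\alpha t_*/4}\le\bar g/4$. From $t_*$ on, $|f|\le\bar g/2$, so Lemma~\ref{lem:comp} applies with $t_0=t_*$ and $M=0$. Its integral term is at most $CB_2$ by \eqref{eq:conv}. If $t_*=0$, its first term vanishes.

If $t_*>0$, then $\ee^{\alpha t_*/4}=4C_*E_0/\bar g$. The saturation gives $|z_i(t)|\le g_{\max}t$ for all $t$. For $t\le t_*$, this implies
\[
|z_i(t)|\le C\ee^{(\alpha/4-\eta)t}\le C\ee^{\alpha t_*/4}\ee^{-\eta t}\le CE_0\ee^{-\eta t}.
\]
For $t\ge t_*$, note that $g_{\max}/\ell=(m-1)\alpha$ by \eqref{eq:const}, whence
\[
\ee^{-\alpha(t-t_*)}\sinh\bigl(|z_i(t_*)|/\ell\bigr)\le\ee^{m\alpha t_*-\alpha t}.
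\]
Since $\arsinh y\le Cy^{1/(4m)}$ for all $y\ge0$, the first term in Lemma~\ref{lem:comp} is at most $C\ee^{\alpha t_*/4}\ee^{-\eta t}\le CE_0\ee^{-\eta t}$. In all cases $|z_i|\le CB$, and thus $|e_i|\le|z_i|+|\eps_i|\le CB$.

\emph{Heading and commands:} For $t<t_i$, the other three terms of \eqref{eq:main} are at most $C(1+|\eps_i|)$ by \eqref{eq:start}. This is at most $CB$, because $3\ell<|\eps_i|\le CB$.

For $t\ge t_i$, the bounds above give $|q_i|\le CB$ and $|n_i-\xi(\theta_{ri})|\le CB$. With Lemmas~\ref{lem:wp} and~\ref{lem:veh}, this bounds the heading and speed errors. Moreover,
\[
|\dot{\hat p}_i-v_i\xi(\theta_i)|\le g_{\max}|\eps_i|/\ell+2v_{\max}|\vt_i|\le CB,
\]
so \eqref{eq:nprime} and \eqref{eq:zeta} give $|n_i'-\omega_{ri}n_i^\perp|\le CB$. The identity
\[
\omega_i-\omega_{ri}=n_i\times(n_i'-\omega_{ri}n_i^\perp)/|n_i|^2+\gamma\vt_i
\]
and $|n_i|\ge1-\rho$ complete the proof.
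\end{proof}

For $H<\infty$, the estimate is uniform in the time of the perturbation. Whenever it occurs and however long it lasts, its term in \eqref{eq:main} starts to decay at most $H$ after its end.

\subsection{Benefit of the Coupling}

For $\eps_1^*,\dots,\eps_N^*\in\R^2$, let $c^*=\frac12\sum_u(\max_ju^\top\eps_j^*)\,u$. This is the center of the smallest axis-parallel box that contains these points.

\begin{theorem}\label{thm:form}
In addition to Assumptions \ref{A1}--\ref{A3}, let $A(t)/\Theta(t)\to0$, which holds if $A$ is eventually bounded. Under perturbations of any size, suppose that $\limsup_t|\eps_i(t)-\eps_i^*|\le r$ for all $i$. Then
\[
\limsup_{t\to\infty}|e_i(t)-c^*|\le7r\qquad\text{for all }i.
\]
In particular, if the local errors converge, then $e_i-e_j\to0$. If $A$ is eventually bounded and $|\eps_i-\eps_i^*|=O(\ee^{-\beta t})$ for all $i$, with $0<\beta\le\alpha/2$, then $|e_i-c^*|=O(\ee^{-\beta t})$, with a constant that may depend on the solution.
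\end{theorem}

\begin{proof}
By Lemma~\ref{lem:elect} and $s_{ij}(t)\to\infty$, we have $\limsup|y_i^u-\max_ju^\top\eps_j^*|\le3r$, so $\limsup|c_i-c^*|\le3\sqrt2\,r$. With $z_i^*=c^*-\eps_i^*$, the first equation of \eqref{eq:filter} gives $\limsup|\zeta_i-z_i^*|\le(3\sqrt2+1)r\le6r$.

Write $\dot z_i=-\kappa_i(z_i-\zeta_i)$, where $\kappa_i=g_i\tanh(|z_i-\zeta_i|/\ell)/|z_i-\zeta_i|$, read as $g_i/\ell$ at $z_i=\zeta_i$. For every $r'>6r$ and all large $t$,
\[
\tfrac{\dd}{\dd t}|z_i-z_i^*|\le-\kappa_i\bigl(|z_i-z_i^*|-r'\bigr).
\]
Thus $z_i$ is bounded, $\kappa_i$ is at least a positive multiple of $g_i$, and $\int^\infty\kappa_i=\infty$ by \eqref{eq:g}. It follows that $\limsup|z_i-z_i^*|\le6r$. The identity $e_i-c^*=(z_i-z_i^*)+(\eps_i-\eps_i^*)$ gives the first claim.

For the last claim, $r=0$, so eventually only maximizers of $u^\top\eps_j^*$ are elected. As the ages are bounded, $c_i-c^*=O(\ee^{-\beta t})$, and \eqref{eq:conv} gives the same for $\zeta_i-z_i^*$. Lemma~\ref{lem:comp} applies to $x=z_i-z_i^*$ with an integrable input $|f|\le g_{\max}|\zeta_i-z_i^*|/\ell$ and gives $z_i-z_i^*=O(\ee^{-\beta t})$.
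\end{proof}

Convergence of the local errors is also the hypothesis of \cite[Prop.~1]{bi2026}. In the following case it need not be assumed.

\begin{corollary}\label{cor:straight}
Let the references be straight with constant speeds, and let $A(t)/\Theta(t)\to0$. There is a $\Delta_1>0$, determined by the design data, such that for all constant perturbations with $\Delta\le\Delta_1$ and all initial poses, the local errors converge to limits that do not depend on the network, and $e_i-e_j\to0$.
\end{corollary}

\begin{remark}
A common limit $c$ of the tracking errors requires the shifts $c-\eps_i^*$, and $c=c^*$ minimizes their largest coordinate in absolute value. Purely local cancellation, $c_i\equiv0$, also equalizes convergent errors. It needs twice that shift when one vehicle is perturbed, and it does not help a vehicle $j$ that cannot correct its error at all. One such vehicle can set $z_j\equiv0$ and use $1$ in place of $\varphi$. Suppose that $A/\Theta\to0$ and that $e_j$ and the other local errors converge. The comparison in Lemma~\ref{lem:elect}(ii) shows that $j$ eventually wins all four elections, so $c_i(t)=e_j(s_{ij}(t))$. The proof of Theorem~\ref{thm:form} then gives $e_i-e_j\to0$.
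\end{remark}

\begin{remark}
The steady state of \cite{bi2026} can be kept instead of $c^*$. Take a fixed, strongly connected graph with weights $a_{ij}$, Laplacian $L$ and bounded delays $\tau_{ij}$. For $\lambda,\Lambda>0$, let the vehicles also exchange the states of
\[
\dot\sigma_i=\lambda(\eps_i-\sigma_i)-\Lambda\sum\nolimits_ja_{ij}\bigl[\sigma_i-\sigma_j(t-\tau_{ij})\bigr].
\]
Define $c_i$ by clipping $u^\top\sigma_i$ to the interval between $y_i^u$ and $-y_i^{-u}$, for both coordinate vectors $u$. Theorem~\ref{thm:exp} holds with the same constants, since it uses only $|c_i|\le\sqrt2\max_u|y_i^u|$. If $\eps\to\eps^*$, then $\sigma\to[\lambda(\lambda I+\Lambda L)^{-1}\otimes I_2]\eps^*$, as in the proof of \cite[Prop.~1]{bi2026}. The matrix $\lambda(\lambda I+\Lambda L)^{-1}$ is row-stochastic, so each limit lies in the box and the clipping vanishes asymptotically. Hence $e$ has the same limit as $\sigma$. This is the limit obtained in \cite{bi2026} below its threshold, and the coupling gain $\Lambda$ now affects neither $K$ nor $\eta$.
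\end{remark}

\subsection{Lower Bounds for Comparison}

We first show that Theorem~\ref{thm:exp} cannot be obtained by a finer analysis of the controller of \cite{bi2026}. For two vehicles with unit weights and inactive saturations, its filter is
\begin{equation}\label{eq:old}
\begin{aligned}
\dot\zeta_i&=-\lambda\zeta_i-\Lambda\bigl[\zeta_i+\eps_i-(\zeta_j+\eps_j)(t-\tau_{ij})\bigr],\\
\dot z_i&=\gamma(\zeta_i-z_i),
\end{aligned}
\end{equation}
where the delayed term is the newest sample received.

\begin{proposition}\label{prop:slow}
Let two vehicles run the controller of \cite{bi2026} with $\Lambda>0$, on parallel straight references with the same constant speed. Let both start with the same sufficiently small lag and no lateral or heading error. Let them exchange packets without latency at times $0=s_0<s_1<\cdots$, where $s_{n+1}-s_n\ge h>0$. Then, for some $c>0$,
\[
|e_i(s_{n+1})|\ge c\,\mu^n,\qquad \mu=\Lambda/(\lambda+\Lambda),\quad n\ge1 .
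\]
\end{proposition}

\begin{proof}
The signals entering the saturations are bounded by a delay-independent multiple of the initial error \cite[Thm.~1(ii) and its proof]{bi2026}, so \eqref{eq:old} applies. By symmetry, both vehicles have the same longitudinal signals $\eps,\zeta,z$, and all lateral signals vanish. The tracking law of \cite{bi2026} reduces to $\dot\eps=-k(t)\eps$ with $k>0$, so $\eps$ is positive and strictly decreasing. On $[s_n,s_{n+1}]$,
\[
\dot\zeta=-(\lambda+\Lambda)\bigl[\zeta-\mu\zeta(s_n)\bigr]+\Lambda\bigl[\eps(s_n)-\eps\bigr],
\]
and the last term is positive for $t>s_n$. Hence $\zeta\ge0$, $z\ge0$ and $\zeta(s_1)>0$. By induction, $\zeta\ge\mu^n\zeta(s_1)$ on $[s_n,s_{n+1}]$ for $n\ge1$. Therefore $z(s_{n+1})\ge(1-\ee^{-\gamma h})\mu^n\zeta(s_1)$, and $|e_i|=z+\eps\ge z$.
\end{proof}

For $s_n=nh$, the delays are at most $h$, and the true rate is at most $h^{-1}\ln(1+\lambda/\Lambda)$. For $s_n=n^2h$, the convergence is not exponential.

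Next, consider any deterministic causal controller in which vehicle~2 learns about the motion of vehicle~1 only through packets.

\begin{proposition}\label{prop:dead}
Let $N=2$ and $E_0=0$, and let every packet have latency $h$. Suppose that a constant perturbation of size $\Delta>0$ at vehicle~1 alone gives $\limsup|e_2|>\kappa\Delta$ for some $\kappa>0$. If \eqref{eq:main} holds with a constant $T$ in place of $T_d$ for all perturbations of size at most $\Delta$, then
\[
T\ge h-\eta^{-1}\ln(K/\kappa).
\]
\end{proposition}

\begin{proof}
Choose $t>h$ with $|e_2(t)|>\kappa\Delta$, and switch the perturbation off after time $t-h$. Vehicle~2 receives the same packets up to time $t$, so $e_2(t)$ is unchanged. Now \eqref{eq:main} gives $\kappa\Delta<K\Delta\,\ee^{-\eta(h-T)}$.
\end{proof}

With periodic broadcasts, $H$ is $h$ plus the period. Our controller then meets the first hypothesis with $\kappa$ independent of $h$: under a small speed loss on a straight reference, Corollary~\ref{cor:straight} gives $e_2\to\eps_1^*/2\ne0$. For controllers with such a response and with $K,\eta$ independent of the network, the entry $H$ of $T_d=\min\{H,\Theta\}$ is thus optimal in the worst case up to an additive constant, and $\Theta$ cannot be replaced by a bounded function.

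\section{CONCLUSIONS}

For unicycles with a common clock and persistently exciting reference speeds, electing the local errors that shift the references gives global exponential tracking with a rate and an overshoot constant that do not depend on the network. When the end-to-end delays are bounded, it also removes the formation error caused by convergent local errors.

Packets carry twelve scalars instead of the two in \cite{bi2026}, a higher rate requires higher local gains, and $K$ and $\Delta_{\max}$ are conservative. Theorem~\ref{thm:form} needs ages that grow more slowly than $\Theta$, whereas the limit formula of \cite{bi2026} needs only $t-\tau_{ij}\to\infty$. It gives no uniform settling time for the election and no attenuation of oscillating errors. References that stop forever are not covered, and the controller has not been tested in simulations or experiments.

\section*{APPENDIX}

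\subsection{Proof of Lemma~\ref{lem:wp}}

Since $|b_i|\le\rho/2$ and $|S|<1$, we have $|n_i-\xi(\theta_{ri})|\le\rho<1$. This bounds $|n_i|$. The angle between $n_i$ and $\xi(\theta_{ri})$ is acute, with sine at most $|n_i-\xi(\theta_{ri})|$, which bounds $|\theta_i^*-\theta_{ri}|_\circ$.

Differentiating $P_i$ and inserting \eqref{eq:start} gives \eqref{eq:P}. Under \eqref{eq:law},
\[
v_i\xi(\theta_i^*)=v_{ri}n_i=\dot{\hat p}_i+g_iS(\eps_i),
\]
which gives the first line of \eqref{eq:loop}. The second follows from $\dot\theta_i^*=(n_i\times\dot n_i)/|n_i|^2$ and $\dot n_i=n_i'-b_iS'(\eps_i)d_i$.

Between receptions, the largest received record is constant and the vehicle's own record increases. Each register therefore switches at most once there, from the former to the latter. Each vehicle also leaves \eqref{eq:start} at most once. Thus there are finitely many switches in bounded time, each determined by the past of the solution. Between them, the right-hand side is smooth in the state and measurable and locally bounded in time, so the solution exists locally and is unique.

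On bounded intervals, $z_i$ is bounded because $|\dot z_i|\le g_{\max}$. The local error $\eps_i$ is bounded by \eqref{eq:P} before $t_i$, and by \eqref{eq:loop} and $|v_i|\le2v_{\max}$ afterwards. Every $y_i^u$ is a past value of some $u^\top\eps_j$, so $c_i$ and $\zeta_i$ are bounded as well, and so are $\vt_i$ and $\omega_i$. The solution therefore extends to $[0,\infty)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:comp}}

Let $Y=\sinh(|x|/\ell)$. From $\frac{\dd}{\dd t}|x|\le-g_i\tanh(|x|/\ell)+|f|$ and $\cosh(|x|/\ell)\le1+Y$, we obtain
\[
\ell\dot Y\le-(g_i-|f|)Y+|f| .
\]
By \eqref{eq:g}, the hypothesis on $f$ and $\alpha=\bar g/(2\ell)$,
\[
\exp\Bigl(-\frac1\ell\int_s^t(g_i-|f|)\Bigr)\le Q\,\ee^{-\alpha(t-s)} .
\]
Variation of constants gives
\[
Y(t)\le Q\,\ee^{-\alpha(t-t_0)}Y(t_0)+\frac Q\ell\int_{t_0}^t\ee^{-\alpha(t-s)}|f(s)|\,\dd s .
\]
The claim follows from $\arsinh(y_1+y_2)\le\arsinh y_1+y_2$ for $y_1,y_2\ge0$. \hfill$\blacksquare$

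\subsection{Proof of Lemma~\ref{lem:veh}}

Let $C_0=1+\rho/(2\ell(1-\rho))$ and
\[
\Delta_0=\min\Bigl\{\frac{\gamma\ell}{1+\ell},\ \frac{\bar g}{2+4v_{\max}C_0/\gamma}\Bigr\}.
\]

\emph{Start-up:} For $t<t_i$, we have $|\eps_i|>3\ell$. Hence $|P_i|>2\ell$ and $\frac23|\eps_i|\le|P_i|\le\frac43|\eps_i|$. By \eqref{eq:P},
\[
\tfrac{\dd}{\dd t}|P_i|\le-\gamma|P_i|+\gamma\ell\le-\tfrac\alpha2|P_i| .
\]
Therefore $|\eps_i(t)|\le2E_0\ee^{-\alpha t/2}$ up to $t_i$, and $t_i$ is finite. We claim that
\begin{equation}\label{eq:ti}
|\eps_i(t_i)|+|\vt_i(t_i)|\le CE_0\ee^{-\alpha t_i/2}.
\end{equation}
If $t_i>0$, this follows from $|\vt_i(t_i)|\le\pi=\pi|\eps_i(t_i)|/(3\ell)$. If $t_i=0$, then $q_i(0)=0$, and Lemma~\ref{lem:wp} gives $|\vt_i(0)|\le E_0+\pi\rho E_0/(4\ell)$.

\emph{Heading:} For $t\ge t_i$, \eqref{eq:loop} gives $|\dot\vt_i+\gamma\vt_i|\le C_0\Delta$, so
\[
|\vt_i(t)|\le|\vt_i(t_i)|\ee^{-\gamma(t-t_i)}+C_0\int_{t_i}^t\ee^{-\gamma(t-s)}\Delta(s)\,\dd s .
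\]
By \eqref{eq:ti} and \eqref{eq:conv}, this is at most $CB_1(t)$.

\emph{Position:} By \eqref{eq:loop}, $\dot\eps_i=-g_iS(\eps_i)+f$ with $|f|\le2v_{\max}|\vt_i|+\Delta\le CB_1$. The last display and the choice of $\Delta_0$ also give
\[
|f(t)|\le2\pi v_{\max}\ee^{-\gamma(t-t_i)}+\bar g/2 .
\]
Lemma~\ref{lem:comp} thus applies with $t_0=t_i$ and $M=2\pi v_{\max}/\gamma$. Since $|\eps_i(t_i)|\le3\ell$ and $\arsinh y\le y$, its first term is at most $C|\eps_i(t_i)|\ee^{-\alpha(t-t_i)}$. By \eqref{eq:ti} and \eqref{eq:conv}, both terms are at most $CB_1(t)$. The target entered only through $q_i(0)=0$ and $|q_i|<1$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:straight}}

For $\Delta=0$, apply Lemma~\ref{lem:veh} and Theorem~\ref{thm:exp}. Let $0<\Delta\le\Delta_{\max}$. After $t_i$, \eqref{eq:loop} has the form $\dot X_i=F_i(X_i,q_i,\delta_i)$ with $X_i=(\eps_i,\vt_i)$. The map $F_i$ is smooth and time-invariant, and $F_i(0,q,0)=0$ for $|q|<1$. Its Jacobian $J_i$ with respect to $X_i$ at the origin is block triangular, with eigenvalues $-g_i/\ell$ and $-\gamma$. All constants below are uniform, because the reference headings and the speeds $\bar v\le|v_{ri}|\le v_{\max}$ range over a compact set.

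For small $\Delta$, the implicit function theorem gives $X_i^*=(\eps_i^*,\vt_i^*)$ with $F_i(X_i^*,0,\delta_i)=0$ and $|X_i^*|\le C\Delta$. This point does not depend on the network. By Lemma~\ref{lem:veh} and the proof of Theorem~\ref{thm:exp}, $|X_i|+|q_i|\le C\Delta$ for large $t$. Since $\partial_qF_i$ vanishes at the origin, the mean value theorem gives, for such $t$,
\[
\bigl|\dot X_i-J_i(X_i-X_i^*)\bigr|\le C\Delta\bigl(|X_i-X_i^*|+|q_i|\bigr).
\]
Let $r=\max_i\limsup|X_i-X_i^*|$, which is finite. The proof of Theorem~\ref{thm:form} gives $\limsup|z_i-\zeta_i|\le12r$, so $\limsup|q_i|\le12r/\ell$. As $J_i$ is Hurwitz, the last display implies $r\le C\Delta\,r$. For small $\Delta_1$, this forces $r=0$, and Theorem~\ref{thm:form} gives $e_i\to c^*$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{bi2026} Y.~Bi, ``Delay-tolerant formation tracking for multi-AGV systems via reference-shift coupling,'' arXiv:2611.32409, 2026.
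\bibitem{nuno2020} E.~Nu\~no, A.~Lor\'ia, T.~Hern\'andez, M.~Maghenem, and E.~Panteley, ``Distributed consensus-formation of force-controlled nonholonomic robots with time-varying delays,'' \emph{Automatica}, vol.~120, 2020.
\bibitem{maghenem2018} M.~Maghenem, A.~Lor\'ia, and E.~Panteley, ``A cascades approach to formation-tracking stabilization of force-controlled autonomous vehicles,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{xu2024} L.~Xu \emph{et al.}, ``Cooperative global $\mathcal K$-exponential tracking control of multiple mobile robots,'' arXiv:2409.01602, 2024.
\bibitem{ryzhov2027} N.~Ryzhov Rando, J.~Hinojosa Hidalgo, J.~Bautista Villar, and H.~Garc\'ia de Marina, ``Path following for formations: Guiding vector fields in relative coordinates,'' arXiv:2612.40231.
\bibitem{feyz2014} H.~R. Feyzmahdavian, T.~Charalambous, and M.~Johansson, ``Asymptotic stability and decay rates of homogeneous positive systems with bounded and unbounded delays,'' \emph{SIAM J. Control Optim.}, vol.~52, 2014.
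\bibitem{jeong2026} S.~Jeong, J.~G. Lee, and H.~Shim, ``Emergent behavior is robust to communication delays at the cost of slower system evolution,'' arXiv:2608.09038, 2026.
\bibitem{hendrickx2011} J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis, ``Distributed anonymous discrete function computation,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{deplano2020} D.~Deplano, M.~Franceschelli, and A.~Giua, ``Dynamic max-consensus and size estimation of anonymous multi-agent networks,'' arXiv:2009.03858, 2020.
\bibitem{gray1989} C.~Gray and D.~Cheriton, ``Leases: An efficient fault-tolerant mechanism for distributed file cache consistency,'' in \emph{Proc. ACM SOSP}, 1989.
\bibitem{perkins1994} C.~E. Perkins and P.~Bhagwat, ``Highly dynamic destination-sequenced distance-vector routing (DSDV) for mobile computers,'' in \emph{Proc. ACM SIGCOMM}, 1994.
\bibitem{abdelrahim2017} M.~Abdelrahim, J.~M. Hendrickx, and W.~P. M.~H. Heemels, ``MAX-consensus in open multi-agent systems with gossip interactions,'' arXiv:1709.05793, 2017.
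\bibitem{charron2019} B.~Charron-Bost and S.~Moran, ``MinMax algorithms for stabilizing consensus,'' arXiv:1906.09073, 2019.
\bibitem{michalek2010} M.~Micha{\l}ek and K.~Koz{\l}owski, ``Vector-field-orientation feedback control method for a differentially driven vehicle,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~18, 2010.
\bibitem{dandrea1995} B.~d'Andr\'ea-Novel, G.~Campion, and G.~Bastin, ``Control of nonholonomic wheeled mobile robots by state feedback linearization,'' \emph{Int. J. Robot. Res.}, vol.~14, 1995.
\end{thebibliography}

\end{document}
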